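\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,natbib}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{policy}{Policy}

\begin{document}
\title{Functional Sequential Treatment Allocation\\ with a Common Time Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the outcomes of sequentially arriving subjects are shifted by an unknown time trend that is the same for all treatments. If treatments are compared through a quantile, a trimmed mean or Gini welfare, the trend changes neither their ranking nor the gaps between them. We show that it nevertheless changes the minimax expected regret, and we determine by how much. For $n$ subjects and a trend of total variation $1\le V\le n^{1-\eps}$, the rate for a quantile is $n^{2/3}(V/\log n)^{1/3}$. When outcome densities are bounded, no translation equivariant Lipschitz functional is harder. Even a bounded increasing trend raises the regret exponent of the median from $1/2$ to $2/3$. For L-functionals whose weight function has singularities of order $\gamma\in[1,3)$, the rate is $n(V/(n\log n))^{\gamma/3}$ whenever this exceeds $\sqrt n$ by a power of $n$. For smooth weight functions other than that of the mean, it is $\sqrt n+V$.
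\end{abstract}

\section{Introduction}

Treatment programs that learn as they proceed often run for years. Over such periods, outcomes such as earnings drift for reasons unrelated to the program. This is a recurring concern about adaptive designs, cf.~\cite{villar}. For a policy maker who targets the mean, the theory is reassuring. If an arbitrary bounded term is added to all potential outcomes of each subject, the minimax expected regret over $n$ subjects remains of order $\sqrt n$. This follows from results on adversarial bandits, e.g., \cite{ab}; see \cite{greenewald} and \cite{kws} for versions with covariates.

\cite{kpv}, henceforth KPV, developed a minimax theory for a policy maker who targets a general \emph{functional} of the outcome distribution. For identically distributed subjects, they obtained the rate $\sqrt n$ for essentially every functional satisfying a Lipschitz condition. Their leading examples, namely quantiles, trimmed means and Gini welfare, are translation equivariant. A common trend therefore leaves every term of their regret unchanged, and affects only the data. We ask whether such a trend is as harmless for these targets as it is for the mean.

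It is not, and targets that share a rate in KPV now have different ones. Table~\ref{tab} summarizes the answer in terms of the total variation $V$ of the trend.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Target & Minimax expected regret & Range of $V$\\
\midrule
Quantile, Winsorized mean & $n^{2/3}(V/\log n)^{1/3}$ & $[1,n^{1-\eps}]$\\
Trimmed mean & $\sqrt n$ & $[1,n^{1/4}]$\\
 & $n^{1/3}(V/\log n)^{2/3}$ & $[n^{1/4+\eps},n^{1-\eps}]$\\
Gini welfare & $\sqrt n+V$ & $[1,n]$\\
\bottomrule
\end{tabular}
\caption{Rates up to constant factors over the class $\D_{r,s}$ of Section~\ref{sec:set}, for a fixed number of treatments and any fixed $\eps>0$.}\label{tab}
\end{table}

Our \emph{first contribution} is an upper bound of order $n^{2/3}(V/\log n)^{1/3}$ for every translation equivariant functional that satisfies the Lipschitz condition of KPV on a class of bounded densities (Theorem~\ref{thm:gen}). For L-functionals we obtain faster rates, governed by the smoothness of the weight function (Theorem~\ref{thm:L}).

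Our \emph{second contribution} consists of matching lower bounds, including the logarithmic factors (Theorems~\ref{thm:low} and~\ref{thm:smooth}). In particular, quantiles are the hardest of these targets. For comparison, \cite{bgz} found the rate $n^{2/3}V^{1/3}$ for the mean when each treatment drifts separately, so that the best treatment keeps changing. For a quantile, a trend that never changes any gap costs almost as much.

The values of the trend are incidental parameters in the sense of \cite{ns}. If the trend and the outcome density are both smooth, the residual distribution can be estimated at the parametric rate (\citealp{avk}). Our lower bound shows that this fails under bounded variation and bounded densities, even for a single quantile contrast. Our first estimator adapts the deconvolution kernels of \cite{sc}; see \cite{hm} for deconvolution in panel data. The second combines polynomial approximation with unbiased estimation, an idea we take from \cite{lns}. The unbiased estimators are linear combinations of the sample L-moments of \cite{hosking}. To cope with the trend, we estimate each polynomial degree on its own time scale.

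\section{Setting and assumptions}\label{sec:set}

There are $K\ge2$ treatments. The potential outcome of subject $t=1,\dots,n$ under treatment $i$ is
\[
Y_{i,t}=X_{i,t}+\nu_t .
\]
The vectors $(X_{1,t},\dots,X_{K,t})$ are i.i.d., and $X_{i,t}$ has an unknown cdf $F^i$ in a set $\D$ of cdfs supported on $[-1,1]$. The \emph{trend} $\nu$ is an unknown deterministic sequence with $\sum_{t<n}|\nu_{t+1}-\nu_t|\le V$, where $1\le V\le n$. A policy $\pi$ chooses the treatment $\pi_t$ from the outcomes observed so far and independent randomization, and then observes $Y_{\pi_t,t}$. It may depend on $n$ and $V$.

The functional $\T$ is defined on all compactly supported cdfs, and is \emph{translation equivariant}: $\T(F(\cdot-x))=\T(F)+x$. As in KPV, its value at an empirical cdf is assumed to be a measurable function of the sample. With $F^i_t$ the cdf of $Y_{i,t}$ and $\Delta_i=\max_j\T(F^j)-\T(F^i)$, the regret is
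\[
R_n(\pi)=\sum_{t=1}^n\Big[\max_i\T(F^i_t)-\T(F^{\pi_t}_t)\Big]=\sum_{t=1}^n\Delta_{\pi_t}.
\]
We study $R_n^*(V)=\inf_\pi\sup\E R_n(\pi)$, where the supremum is over all distributions and trends just described. Constants, including those implicit in $\lesssim$, may depend on $K$, $\T$, $\D$ and $\eps$, but not on $n$, $V$, $\nu$ or the $F^i$.

The first assumption is Assumption~2.2 of KPV together with a density bound.

\begin{assumption}\label{as:lip}
Every $F\in\D$ has a density bounded by $s$. Moreover, $|\T(F)-\T(G)|\le C\|F-G\|_\infty$ for every $F\in\D$ and every cdf $G$ supported on $[-3,3]$.
\end{assumption}

\subsection{L-functionals}

Let $q_u(F)$ be the $u$-quantile of $F$ and $\mu(F)$ its mean. Let $W$ be the cdf of a probability measure on $(0,1)$. The L-functional with weight function $W$ is
\begin{equation}\label{eq:L}
\T(F)=\int q_u(F)\,dW(u)=\mu(F)+I_g(F),\qquad I_g(F):=\int_\R g(F(x))\,dx,
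\end{equation}
where $g(u)=u-W(u)$. The second equality holds because $\T(F)$ is the mean of the cdf $W\circ F$.

Fix $\tau\in(0,1/12)$. For L-functionals we always take $\D=\D_{r,s}$, the set of cdfs on $[-1,1]$ with a density that is at most $s$ everywhere and at least $r>0$ on $[q_\tau(F),q_{1-\tau}(F)]$.

\begin{definition}\label{def}
Let $W$ be infinitely differentiable on $[0,6\tau]$ and on $[1-6\tau,1]$.
\begin{enumerate}
\item $W$ has \emph{smoothness} $\gamma\in[1,4]$ if, for $0<t<1/4$,
\[
\int_0^{1-4t}\Big|\sum_{k=0}^4(-1)^k\tbinom4kW(u+kt)\Big|\,du\lesssim t^\gamma .
\]
\item $W$ is \emph{singular of order} $\gamma\in[1,3)$ if
\[
W(u)=W_0(u)+\sum_lW_l(u)(u-\alpha_l)_+^{\gamma-1}.
\]
Here the sum is finite and nonempty, the $\alpha_l\in(6\tau,1-6\tau)$ are distinct, $W_0,W_l\in C^\infty[0,1]$, $W_l(\alpha_l)\ne0$, and $x_+^0=\mathbf 1\{x\ge0\}$.
\end{enumerate}
\end{definition}

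A weight function that is singular of order $\gamma$ has smoothness $\gamma$, because the integral is of order at most $t^\gamma+t^4\int_t^1u^{\gamma-5}du$. For small $\tau$, quantiles and Winsorized means are singular of order $1$, and trimmed means are singular of order $2$. Gini welfare corresponds to $W(u)=2u-u^2$, which has smoothness $4$.

\begin{remark}\label{rem}
All functionals in Definition~\ref{def} satisfy Assumption~\ref{as:lip} on $\D_{r,s}$. For $u\in[6\tau,1-6\tau]$, the lower density bound gives $|q_u(F)-q_u(G)|\lesssim\|F-G\|_\infty$. Elsewhere $dW$ has a bounded density, and $\int|q_u(F)-q_u(G)|du\le6\|F-G\|_\infty$.
\end{remark}

\section{Elimination policies and regret upper bounds}\label{sec:up}

We use successive elimination (cf.~\citealp{emm}) with batches of doubling size.

\begin{policy}\label{pol}
\textbf{Input:} $\rho\ge1$ and estimators $\hat\T_N:\R^N\to\R$. Let $\mathcal A_0=\{1,\dots,K\}$ and $N_l=\lceil\rho\rceil2^l$. For $l=0,1,\dots$, until $n$ subjects have been treated:
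\begin{enumerate}
\item Assign the treatments in $\mathcal A_l$ cyclically, $N_l$ times each.
\item For $i\in\mathcal A_l$, apply $\hat\T_{N_l}$ to its new outcomes in their time order, obtaining $\hat\T_{i,l}$.
\item Set $\mathcal A_{l+1}=\{i\in\mathcal A_l:\hat\T_{i,l}\ge\max_{j\in\mathcal A_l}\hat\T_{j,l}-3\rho/N_l\}$.
\end{enumerate}
\end{policy}

Each estimator thus receives $Y_t=X_t+\nu_t$, $t\le N$, where the $X_t$ are i.i.d.\ with cdf $F\in\D$ and $\nu$ has variation at most $V$. Its target is $\T(F)+\bar\nu$, where a bar denotes an average. Both estimators below have a tuning parameter
\begin{equation}\label{eq:lam}
1\le\lambda\le\max\{1,\log(N/V)/24\}.
\end{equation}
We define them when $N/V$ exceeds a sufficiently large constant, and set $\hat\T_N=\bar Y$ otherwise. We write $\mathcal Ff(\omega)=\int e^{i\omega x}f(x)dx$. We fix a real even Schwartz function $\chi$ such that $\mathcal F\chi$ is supported in $[-1,1]$ and equals $1$ near $0$.

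\subsection{General functionals}

The first estimator subtracts local means, and then removes most of the noise that this subtraction creates. Set
\[
h=(V/(\lambda N))^{1/3},\qquad m=\lceil1/(\lambda h^2)\rceil,\qquad L=\lfloor N/(2m)\rfloor .
\]
Form $L$ consecutive blocks of length $2m$. In each block, subtract the mean of the first half from the observations in the second half. Let $\hat G$ be the empirical cdf of these $mL$ residuals. Let $\hat\varsigma^2$ be the average of $\min\{(Y_{2t}-Y_{2t-1})^2/2,2\}$ over $t\le N/2$, capped at $1$. Define $\kappa$ by
\[
\mathcal F\kappa(\omega)=\mathcal F\chi(h\omega)\exp(\hat\varsigma^2\omega^2/(2m)).
\]
Let $\check F$ be the empirical cdf of the $N$ points
\[
\min\big(\{x\in[-2,2]:(\hat G*\kappa)(x)\ge k/N\}\cup\{2\}\big),\qquad k=1,\dots,N,
\]
and put $\hat\T_N=\bar Y+\T(\check F)$.

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as:lip} hold and let $\eps>0$. For large $n$ and $1\le V\le n^{1-\eps}$, Policy~\ref{pol} with this estimator and suitable $\rho,\lambda$ satisfies
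\[
\sup\E R_n(\pi)\lesssim n^{2/3}(V/\log n)^{1/3}.
\]
\end{theorem}

Local means have noise of order $m^{-1/2}$, and the trend moves by $mV/N$ in a typical block. Balancing the two gives $(V/N)^{1/3}$. Deconvolution improves the resolution to $(m\log n)^{-1/2}$, which explains the logarithm in the denominator.

\subsection{Faster rates for L-functionals}

For $f:[0,1]\to\R$ put
\[
\|f\|_*=\int_0^1|f|+\sup_{u\notin(5\tau,1-5\tau)}|f(u)|.
\]
Suppose $W$ has smoothness $\gamma$. Lemma~\ref{lem:poly} provides polynomials $P_j$, $j\ge1$, of degree at most $2^j$, vanishing at $0$ and $1$, such that
\begin{equation}\label{eq:poly}
\Big\|g-\sum_{j\le J}P_j\Big\|_*\lesssim2^{-J\gamma},\qquad
\|P_j\|_*\lesssim2^{-j\gamma},\qquad
\int_0^1|P_j'|\lesssim2^{j(1-\gamma)}.
\end{equation}
We estimate each $I_{P_j}(F)$ from blocks of its own length. Let $J=\lceil\frac13\log_2(\lambda N/V)\rceil$. Put $\lambda_j=1$ for $j\le J/2$ and $\lambda_j=\lambda$ for $J/2<j\le J$. At level $j$, let $m=m_j=\lceil2\cdot4^j/\lambda_j\rceil$ and write
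\begin{equation}\label{eq:bern}
P_j(u)=\sum_{k=0}^mb_k\binom mku^k(1-u)^{m-k}.
\end{equation}
Form $L_j=\lfloor N/m\rfloor$ consecutive blocks of length $m$. From the order statistics of each block compute
\[
S=\sum_{k=1}^{m-1}b_k\,(Y_{(k+1)}-Y_{(k)}).
\]
Let $\tilde S$ be $S$ clipped to $[-B_j,B_j]$, where $B_j=c_12^{j(1-\gamma)}e^{-\lambda_j}$ and $c_1$ is a large constant. With $\hat I_j$ the average of $\tilde S$ over the blocks, set $\hat\T_N=\bar Y+\sum_{j\le J}\hat I_j$.

\begin{theorem}\label{thm:L}
Let $W$ have smoothness $\gamma$ and let $\eps>0$. For large $n$, Policy~\ref{pol} with this estimator and suitable $\rho,\lambda$ satisfies the following bounds.
\begin{enumerate}
\item If $1<\gamma<3$, then $\sup\E R_n(\pi)\lesssim\sqrt n+n(V/n)^{\gamma/3}$.
\item If $1<\gamma<3$ and $n^{1-3/(2\gamma)+\eps}\le V\le n^{1-\eps}$, then
\[
\sup\E R_n(\pi)\lesssim n\Big(\frac{V}{n\log n}\Big)^{\gamma/3}.
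\]
\item If $\gamma>3$, then $\sup\E R_n(\pi)\lesssim\sqrt n+V$.
\end{enumerate}
\end{theorem}

High degrees need long blocks, which suffer most from the trend. By \eqref{eq:poly}, however, they carry little weight. For $\lambda=1$, the trend contributes $2^{j(3-\gamma)}V/N$ at level $j$. Hence the finest level dominates if $\gamma<3$, and the coarsest dominates if $\gamma>3$.

\section{Regret lower bounds}\label{sec:low}

In this section, $r$ is sufficiently small and $s$ is sufficiently large, depending only on $\tau$ and $W$.

\begin{theorem}\label{thm:low}
Let $W$ be singular of order $\gamma\in[1,3)$ and let $\eps>0$. For large $n$ and $1\le V\le n^{1-\eps}$,
\[
R_n^*(V)\gtrsim\sqrt n+n\Big(\frac V{n\log n}\Big)^{\gamma/3},
\]
even if it is known that $|\nu_t|\le1$. If instead the trend is known to be nondecreasing with values in $[0,V]$, the bound holds with $\log^2n$ in place of $\log n$.
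\end{theorem}

Thus, for the median, a nondecreasing trend with values in $[0,1]$ already forces regret of order at least $(n/\log n)^{2/3}$.

The proof superimposes on a smooth density a ripple of wavelength $2\pi h$. Moving the ripple by half a wavelength changes $\T$ by an amount of order $h^\gamma$. The trend moves the ripple too, so the two movements can be told apart only through the smooth envelope. We show that blocks of length $c/(h^2\log n)$ carry so little of this information that even all blocks together do not suffice. The argument still applies if all $K$ potential outcomes are revealed. In particular, no experiment with $n$ subjects estimates a quantile treatment effect at a uniformly faster rate than $(V/(n\log n))^{1/3}$.

\begin{theorem}\label{thm:smooth}
If $W\in C^\infty[0,1]$ is not the identity, then $R_n^*(V)\gtrsim\sqrt n+V$ for $1\le V\le n$, even if it is known that $|\nu_t|\le1$.
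\end{theorem}

Here the mechanism is simpler. Independent background noise can reverse a ranking unless the functional is additive over independent sums, cf.~\cite{mpst}. Together, Theorems~\ref{thm:gen}, \ref{thm:L}, \ref{thm:low} and~\ref{thm:smooth} establish Table~\ref{tab}.

\section{Conclusion}

A common trend separates targets that have the same minimax rate for identically distributed subjects. For the L-functionals studied here, the rate is set by the singularities of the weight function. Quantiles, which are often chosen for their robustness to outliers, are the most exposed to trends.

Our policies use $n$ and $V$, and we have not optimized the dependence on $K$. The exact logarithmic factors remain open for monotone trends and near the boundaries of the ranges of $V$ considered. The sharp rate at $\gamma=3$ is open as well.

\appendix

\section{Auxiliary results}

Throughout the appendices, $c$ denotes a positive constant that may change from line to line.

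\begin{lemma}\label{lem:poly}
If $W$ has smoothness $\gamma$, then polynomials as in \eqref{eq:poly} exist.
\end{lemma}

\begin{proof}
The fourth $L^1$ modulus of smoothness of $g$ at $t$ is equivalent to $\inf_f\{\|g-f\|_1+t^4\|f^{(4)}\|_1\}$ (\citealp{dl}, Chapter~6, Theorem~2.4). Hence for $0<t\le1$ there is $g_t$ with $\|g-g_t\|_1\lesssim t^\gamma$ and $\|g_t^{(4)}\|_1\lesssim t^{\gamma-4}$. The lower derivatives of $g_t$ then obey the latter bound too.

Choose a smooth $\varphi$, compactly supported in $(5\tau,1-5\tau)$, that equals $1$ on a neighborhood of $[6\tau,1-6\tau]$. Then $(1-\varphi)g$ is smooth. Write $f^\circ(\theta)=f((1-\cos\theta)/2)$, and let $U_j$ be convolution with $2^j\chi(2^j\cdot)$. The operators $U_j$ are uniformly bounded on periodic $L^1$. Since all moments of $\chi$ of positive order vanish, periodic $f$ satisfy
\[
\|U_jf-f\|_p\lesssim2^{-4j}\|f^{(4)}\|_p,\qquad p=1,\infty .
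\]
Apply this to $((1-\varphi)g)^\circ$ and to $(\varphi g_t)^\circ$ with $t=2^{-j}$. The change of variables is nondegenerate on the support of $\varphi$, so $\|U_jg^\circ-g^\circ\|_1\lesssim2^{-j\gamma}$. Where $(1-\cos\theta)/2\notin(5\tau,1-5\tau)$, the rapid decay of $\chi$ also gives $|U_jg^\circ-g^\circ|\lesssim2^{-4j}$.

The even trigonometric polynomial $U_jg^\circ$ corresponds to a polynomial in $u$ of degree at most $2^j$. Subtract its linear interpolant at $0$ and $1$, which is $O(2^{-4j})$, and call the result $Q_j$. Set $Q_0=0$ and $P_j=Q_j-Q_{j-1}$. The first two bounds in \eqref{eq:poly} follow. The third follows from Bernstein's inequality $\|(P_j^\circ)'\|_1\le2^j\|P_j^\circ\|_1$.
\end{proof}

The next lemma controls the coefficients in \eqref{eq:bern}. For Chebyshev polynomials, a uniform bound with a factor exponential in $d^2/m$ appears in \cite{vkvk}. We need a local version. Call an index $k$ \emph{central} if $4\tau<k/m<1-4\tau$.

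\begin{lemma}\label{lem:bern}
Let $P$ be a polynomial of degree at most $d$ with $P(0)=P(1)=0$, $\|P\|_*\le a$ and $\int_0^1|P'|\le ad$. Let $m\ge2d$ and $A=e^{2d^2/m}$. Then its coefficients as in \eqref{eq:bern} satisfy
\[
\max_k|b_k|\lesssim Aad,\qquad
\max_{k\text{ not central}}|b_k|\lesssim Aa,\qquad
\sum_{k\text{ central}}|b_k|\lesssim Aam\log m .
\]
\end{lemma}

\begin{proof}
We have $b_0=b_m=0$. For $0<k<m$ put $u=k/m$, $\sigma^2=u(1-u)$ and $x_k=\sqrt{u/(1-u)}$. Let $\phi(x)=|P(x^2/(1+x^2))|$ for $x\in\R$, and let $\phi^*$ be its centered Hardy--Littlewood maximal function. We first show that
\begin{equation}\label{eq:max}
|b_k|\lesssim A\phi^*(x_k).
\end{equation}
The function $H(x)=(1+x^2)^dP(x^2/(1+x^2))/(x+i)^{2d}$ is bounded and analytic on the closed upper half-plane, and $|H|=\phi$ on $\R$. Moreover,
\[
\sum_lb_l\binom mlx^{2l}=(1+x^2)^{m-d}(x+i)^{2d}H(x).
\]
For $x=x_ke^{i\theta}$, $0<\theta<\pi$, we have $|x\pm i|^2=(1+x_k^2)(1\pm y)$ with $y=2\sigma\sin\theta$. Cauchy's formula in the variable $x^2$, divided by $(1+x_k^2)^m$, gives
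\[
|b_k|\binom mku^k(1-u)^{m-k}\le\frac1\pi\int_0^\pi(1-y^2)^{(m-d)/2}(1+y)^d\,|H(x_ke^{i\theta})|\,d\theta .
\]
The binomial probability on the left is $\gtrsim(m\sigma^2)^{-1/2}$ by Stirling's formula. The factor multiplying $|H|$ is at most $e^{dy-my^2/4}\le Ae^{-my^2/8}$, whose integral is $\lesssim A(m\sigma^2)^{-1/2}$.

Finally, $|H|$ is at most the Poisson integral of $\phi$. Each point of the semicircle lies in one of the two cones $|\operatorname{Re}x\mp x_k|\le\operatorname{Im}x$. On these cones the Poisson integral is $\lesssim\phi^*(\pm x_k)=\phi^*(x_k)$. This proves \eqref{eq:max}.

The first claim follows because $\|P\|_\infty\le ad$. Next, let $\phi_1$ be the restriction of $\phi$ to the compact set where $x^2/(1+x^2)\in[5\tau,1-5\tau]$. Then $\phi\le a+\phi_1$ and $\int\phi_1\lesssim a$, and $\phi_1$ has total variation $\lesssim ad$. If $k$ is not central, $x_k$ is bounded away from this set, so $\phi_1^*(x_k)\lesssim a$. This gives the second claim.

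For the third, let $\delta$ range over the numbers $2^l/m\le2$, $l\ge0$. Then
\[
\phi_1^*(x_k)\lesssim\sup_{|x-x_k|\le1/m}\phi_1(x)+\sum_\delta\frac1\delta\int_{|x-x_k|\le\delta}\phi_1+\int\phi_1 .
\]
The points $x_k$ are $c/m$-separated. A supremum over an interval is at most the average plus the variation over that interval. Hence the first term sums over central $k$ to $O(am+ad)$. Each of the $O(\log m)$ other terms sums to $O(am)$.
\end{proof}

Let $f_0$ be the density proportional to $\exp(-1/(1-4x^2))$ on $(-1/2,1/2)$, with cdf $F_0$. A random variable with a sufficiently band-limited density is uniform modulo $2\pi$ (cf.~\citealp{wk}). The following lemma is an approximate conditional version of this fact.

\begin{lemma}\label{lem:phase}
There is a constant $c_*>0$ with the following property. Let $p\ge2$, $M\ge2p^9$ and $0<h\le c_*(pM)^{-1/2}$. Let $Z_1,\dots,Z_M$ be i.i.d.\ with density $f_0$. Let $\zeta$ be independent of them, with a density $\psi\in C^p$ such that $\|\psi^{(k)}\|_1\le8^{-k}$ for $k\le p$. Put $U=(Z_t+h\zeta)_{t\le M}$. Then the law of $(U,\zeta\bmod2\pi)$ is within total variation distance $2\cdot4^{-p}$ of the product of the law of $U$ and the uniform law.
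\end{lemma}

\begin{proof}
For $|x|<1/2$ let $\delta=1/2-|x|$. On a complex disc of radius $\delta^2/c$ around $x$, the exponent of $f_0$ changes by at most $1$. Cauchy's estimate therefore gives $|f_0^{(j)}(x)|\le e\,j!\,(c/\delta^2)^jf_0(x)$. Also $f_0(x)\lesssim e^{-1/(4\delta)}$ and $\delta^{-4j}e^{-1/(4\delta)}\le(16j)^{4j}$. So the functions $w_j=f_0^{(j)}/(j!f_0)$ satisfy, for $1\le j\le k$,
\[
\E w_j(Z_1)=0,\qquad(\E w_j(Z_1)^2)^{1/2}\le(cj^2)^j\le c^jk^{4(j-1)}.
\]

Let $f_M(z)=\prod_tf_0(z_t)$ and $\partial=\sum_t\partial/\partial z_t$. Then
\[
\partial^kf_M/f_M=k!\sum_{j_1+\dots+j_M=k}\ \prod_tw_{j_t}(z_t).
\]
Group the terms by the set $\{t:j_t>0\}$. Different groups are orthogonal in $L^2(f_M)$. A group whose set has $l$ elements contains at most $2^k$ terms, each of norm at most $c^kk^{4(k-l)}$. Using $k!/l!\le k^{k-l}$, we obtain for $1\le k\le p$
\[
\|\partial^kf_M\|_1^2\le c^k(k!)^2\sum_{l=1}^k\frac{M^l}{l!}k^{8(k-l)}
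\le c^kk!\,M^k\sum_{l=1}^k\Big(\frac{k^9}M\Big)^{k-l}\le(cpM)^k .
\]

The joint density of $(\zeta,U)$ is $f(x,u)=\psi(x)f_M(u_1-hx,\dots,u_M-hx)$. For small $c_*$, Leibniz's rule gives
\[
\|\partial_x^pf\|_1\le\big(1/8+h\sqrt{cpM}\big)^p\le4^{-p}.
\]
Put $a_k(u)=\int e^{-ikx}f(x,u)dx$. Integrating by parts $p$ times shows that $\|a_k\|_1\le(4|k|)^{-p}$ for integers $k\ne0$. The density of $(U,\zeta\bmod2\pi)$ is $(2\pi)^{-1}\sum_ka_k(u)e^{ikx}$, and its term $k=0$ is the product density. The distance is thus at most $\frac12\sum_{k\ne0}(4|k|)^{-p}\le2\cdot4^{-p}$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:up}}

Say that $\hat\T_N$ has \emph{accuracy} $(\beta,\sigma^2)$ if
\[
\E\big(|\hat\T_N-\T(F)-\bar\nu|-\beta\big)_+^2\le\sigma^2
\]
for all $F\in\D$ and all trends of variation at most $V$.

\begin{lemma}\label{lem:red}
Let Assumption~\ref{as:lip} hold and let $\rho\ge V$. If $\hat\T_N$ has accuracy $(\rho/(2N),\rho^2/(nN))$ whenever $\rho\le N\le n$, then Policy~\ref{pol} has expected regret $\lesssim\rho$.
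\end{lemma}

\begin{proof}
Let $\bar\nu_{i,l}$ be the average trend over the subjects given treatment $i$ in batch $l$. Cyclic assignment implies $|\bar\nu_{i,l}-\bar\nu_{j,l}|\le V/N_l\le\rho/N_l$. Define
\[
Z=\max\big(|\hat\T_{i,l}-\T(F^i)-\bar\nu_{i,l}|-\rho/N_l\big)_+ ,
\]
where the maximum is over completed batches $l$ and $i\in\mathcal A_l$, and is $0$ if there are none. Every estimated difference in batch $l$ then has error at most $3\rho/N_l+2Z$.

Given the earlier batches, the assignment times in batch $l$ are fixed, so the accuracy assumption applies. For $z>0$, Markov's inequality yields
\[
\P(Z>z)\le\frac{K\rho^2}n\sum_l\frac{N_l}{(zN_l+\rho/2)^2}\lesssim\frac\rho{nz},
\]
as one sees by splitting the sum at $N_l=\rho/z$.

If a best treatment of $\mathcal A_l$ is eliminated, the empirical leader survives and is worse by at most $2Z$. This happens at most $K-1$ times. Consequently $i\in\mathcal A_{l+1}$ implies $\Delta_i\le6\rho/N_l+2KZ$.

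Let $\Delta_i>0$. On the event $Z\le\Delta_i/(4K)$, treatment $i$ is therefore assigned at most $N_0+48\rho/\Delta_i$ times. Its contribution to the expected regret is at most
\[
CN_0+48\rho+n\Delta_i\,\P(Z>\Delta_i/(4K))\lesssim\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We show that for large $N/V$ the first estimator has accuracy
\begin{equation}\label{eq:acc1}
\big(ch,\ ce^{2\lambda}(\log N)/N\big).
\end{equation}
Let $F_c$ be the cdf of $X_1-\mu(F)$, and $\varsigma^2\le1$ its variance. Let $\Xi$ be the law of $\mu(F)-m^{-1}\sum_{t\le m}X_t$. Each residual is the sum of a draw from $F_c$, an independent draw from $\Xi$, and a deterministic term bounded by the variation of $\nu$ in its block. Hence $G:=\E\hat G=F_c*\Xi*Q$, where
\[
\int|x|\,dQ(x)\le V/L\lesssim mV/N\lesssim h .
\]

\emph{Sampling error.} Fix $x$. Given the first halves of the blocks, $\hat G(x)$ is an average of $mL$ independent indicators. Its conditional mean changes by at most $2s/(mL)$ when one of the $mL$ conditioning variables is changed. The inequalities of Hoeffding and McDiarmid give $\P(|\hat G(x)-G(x)|>y)\le4e^{-cNy^2}$. A union bound over points with $G(x)=k/N$, together with monotonicity, yields
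\[
\E\|\hat G-G\|_\infty^2\lesssim(\log N)/N .
\]
The function $\min\{x^2/2,2\}$ is $2$-Lipschitz, so before capping $\hat\varsigma^2$ has bias $O(V/N)$. By \eqref{eq:lam} and Hoeffding's inequality, the event $E=\{|\hat\varsigma^2-\varsigma^2|\le1/\lambda\}$ has probability $1-O(1/N)$.

\emph{Bias.} If $\mathcal Ff$ is smooth and supported in $[-1,1]$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:sob}
\int(1+|x|)|f(x)|\,dx\lesssim\|\mathcal Ff\|_{C^2}.
\end{equation}
Since $1/(mh^2)\le\lambda$, rescaling shows that $\|\kappa\|_1\lesssim\lambda^2e^{\lambda/2}\lesssim e^\lambda$.

Put $\tilde\kappa=\kappa*\Xi$ and $\Lambda(z)=\log\E e^{iz(\mu(F)-X_1)}$. Uniformly in $F$, we have $\Lambda''(z)=-\varsigma^2+O(|z|)$ for $|z|\le1/4$. Also $1/(mh)\le\lambda h\le1/4$. For $|\omega|\le1$,
\[
\mathcal F\tilde\kappa(\omega/h)=\mathcal F\chi(\omega)e^{\xi(\omega)},\qquad
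\xi(\omega)=\frac{\hat\varsigma^2\omega^2}{2mh^2}+m\Lambda\Big(\frac\omega{mh}\Big).
\]
Here $\xi(0)=\xi'(0)=0$. On $E$, $|\xi''|\le\lambda(1/\lambda+c\lambda h)\lesssim1$ by \eqref{eq:lam}. Thus $\int\tilde\kappa=1$, and \eqref{eq:sob} gives $\int(1+|x|/h)|\tilde\kappa(x)|dx\lesssim1$. As $F_c$ is $s$-Lipschitz, on $E$ we get
\[
\|G*\kappa-F_c\|_\infty\le s\|\tilde\kappa\|_1\int|x|\,dQ(x)+s\int|x\tilde\kappa(x)|\,dx\lesssim h .
\]

On $[-2,2)$, $\check F$ is the running maximum of $\hat G*\kappa$, clipped to $[0,1]$ and rounded down to a multiple of $1/N$. Since $F_c$ is a cdf on $[-2,2]$, on $E$ we obtain
\[
\|\check F-F_c\|_\infty\le\|\hat G*\kappa-F_c\|_\infty+1/N\lesssim h+e^\lambda\|\hat G-G\|_\infty .
\]
Equivariance and Assumption~\ref{as:lip} give $|\T(\check F)+\mu(F)-\T(F)|\le C\|\check F-F_c\|_\infty\le C$. Finally, $\bar Y-\mu(F)-\bar\nu$ has second moment at most $1/N$. This proves \eqref{eq:acc1}.

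Now take $\lambda=\eta\log n$ and $\rho=c_2n(V/(\lambda n))^{1/3}$, with $\eta$ small and $c_2$ large. For large $n$ and $N\ge\rho$ we have $N/V\ge n^{\eps/2}$, so \eqref{eq:lam} holds. Moreover, $Nh$ increases in $N$, and $\rho^2/n\ge n^{1/3}\lambda^{-2/3}$ exceeds $ce^{2\lambda}\log n$. Lemma~\ref{lem:red} applies. \qed

\subsection{Proof of Theorem~\ref{thm:L}}

We show that the second estimator has accuracy $(\beta,ce^{2\lambda}/N)$, where
\begin{equation}\label{eq:acc2}
\beta=c\,(V/(\lambda N))^{\gamma/3}\ \text{ if }1<\gamma<3,\qquad
\beta=cV/N\ \text{ if }\gamma>3\text{ and }\lambda=1 .
\end{equation}
This is trivial for bounded $N/V$, so let $N/V$ be large. Then \eqref{eq:lam} gives $e^{2\lambda}\le2^{J/4}$.

Fix a level $j$, and write $P=P_j$, $d=2^j$ and $a=2^{-j\gamma}$. We have $2d\le m\le N$ and $e^{2d^2/m}\le e^{\lambda_j}\lesssim d$, so Lemma~\ref{lem:bern} applies with $A\le e^{\lambda_j}$. Note also that the lower density bound gives
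\begin{equation}\label{eq:I}
|I_f(F)|\lesssim\|f\|_*\qquad\text{whenever }f(0)=f(1)=0 .
\end{equation}
Fix a block and let $v$ be the variation of the trend within it. Since $S$ is translation invariant, we may assume $|\nu_t|\le v$ on the block. Call the block \emph{good} if $v\le(\tau/s)e^{-\lambda_j}$.

\emph{Step 1: Blocks that are not good.} For these, clipping and \eqref{eq:I} give the deterministic bound
\begin{equation}\label{eq:bad}
|\tilde S-I_P(F)|\lesssim ade^{-\lambda_j}+a\lesssim adv .
\end{equation}

\emph{Step 2: The size of $S$ in a good block.} Let $\mathcal J=[q_{2\tau}(F),q_{1-2\tau}(F)]$. Since $v\le\tau/s$, each $Y_t$ has density at least $r$ on $\mathcal J$, and falls on a given side of $\mathcal J$ with probability at most $3\tau$. By Hoeffding's inequality, all spacings with central index lie in $\mathcal J$, except with probability $2e^{-2\tau^2m}$.

For $y\ge1$, cut $\mathcal J$ into intervals of length $y/(2m)$, ignoring a shorter remainder. There are at most $4m$ of them, and each is empty with probability at most $e^{-ry/2}$. The range of the block is at most $4$. Hence the largest central spacing $\delta$ satisfies
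\[
\P(m\delta>y)\le cme^{-y/c}\qquad(y\ge1).
\]
Lemma~\ref{lem:bern} gives
\[
|S|\lesssim ae^{\lambda_j}(1+jm\delta)\qquad\text{and}\qquad|S|\lesssim ade^{\lambda_j}.
\]
The first bound implies
\begin{equation}\label{eq:var}
\E\tilde S^2\le\E S^2\lesssim(ae^\lambda j^2)^2 .
\end{equation}
If $j\le J/2$, the second bound shows that $\tilde S=S$ when $c_1$ is large. If $j>J/2$, then $|S|>B_j$ requires $m\delta\gtrsim2^{J/4}/J$, an event of probability $O(2^{-6J})$. In both cases
\begin{equation}\label{eq:clip}
\E|\tilde S-S|\lesssim2^{-5J}.
\end{equation}

\emph{Step 3: The mean of $S$ in a good block.} We have $S=\int b_{M(x)}dx$, where $M(x)$ counts the observations not exceeding $x$. This count is a sum of independent Bernoulli variables with means $u_t=F(x-\nu_t)$. Their average $\bar u=\bar F(x)$ defines a cdf $\bar F$, whose quantiles are within $v$ of those of $F$. Since $I_P(F)=-\int_0^1q_u(F)P'(u)du$, and likewise for $\bar F$,
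\[
|I_P(\bar F)-I_P(F)|\lesssim adv .
\]

By \cite{ehm}, the total variation distance between the law of $M(x)$ and the binomial law with parameters $(m,\bar u)$ is at most
\[
e(x)=\frac{m^{-1}\sum_t(u_t-\bar u)^2}{\bar u(1-\bar u)},
\]
read as $0$ if $\bar u\in\{0,1\}$. The numerator is at most $(\max u_t-\bar u)(\bar u-\min u_t)$. It follows that $e(x)\le\max u_t-\min u_t\le2sv$ for all $x$, and that $e(x)\lesssim v^2$ if $\bar u\in[3\tau,1-3\tau]$.

Under the binomial law, $b$ has mean $P(\bar u)$. If $\bar u\in[3\tau,1-3\tau]$, goodness of the block thus gives
\[
|\E b_{M(x)}-P(\bar u)|\lesssim ade^{\lambda_j}v^2\lesssim adv .
\]
Otherwise, both laws give the central indices probability at most $e^{-2\tau^2m}$. Treating noncentral and central indices separately,
\[
|\E b_{M(x)}-P(\bar u)|\lesssim ae^{\lambda_j}v+ade^{\lambda_j}\min\{v,e^{-2\tau^2m}\}\lesssim adv+2^{-5J}.
\]
The last step uses $\lambda_j=1$ if $j\le J/2$, and $m\ge2^{J/2}$ if $j>J/2$. Integrating over $x\in[-2,2]$ and using \eqref{eq:clip},
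\begin{equation}\label{eq:good}
|\E\tilde S-I_P(F)|\lesssim adv+2^{-5J}.
\end{equation}

\emph{Step 4: Summation.} At each level the block variations sum to at most $V$, and $L_j\gtrsim\lambda_jN/4^j$. By \eqref{eq:L}, \eqref{eq:poly}, \eqref{eq:I}, \eqref{eq:bad} and \eqref{eq:good}, the error $\hat\T_N-\T(F)-\bar\nu$ equals
\[
\bar X-\mu(F)+\sum_{j\le J}\frac1{L_j}\sum_{\text{good blocks}}(\tilde S-\E\tilde S)
\]
plus a remainder. Blocks of one level are independent. Hence \eqref{eq:var} bounds the $L^2$ norm of this display by a constant times
\[
N^{-1/2}\Big(1+e^\lambda\sum_jj^22^{j(1-\gamma)}\Big)\lesssim e^\lambda N^{-1/2}.
\]
The remainder is deterministically bounded by a constant times
\[
2^{-J\gamma}+J2^{-5J}+\frac VN\sum_{j\le J}\frac{2^{j(3-\gamma)}}{\lambda_j}.
\]
If $\gamma>3$, the last sum is bounded. If $\gamma<3$, it is $\lesssim2^{J(3-\gamma)}/\lambda$, the levels $j\le J/2$ being absorbed because $\lambda\lesssim J$. As $2^{3J}$ is of order $\lambda N/V$, this proves \eqref{eq:acc2}.

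Parts 1 and 3 follow from Lemma~\ref{lem:red}, with $\lambda=1$ and $\rho$ a large multiple of the claimed bound. For Part~2, take $\lambda=\eta\log n$ and $\rho=c_2n(V/(\lambda n))^{\gamma/3}$. In the stated range of $V$, both $\rho/V$ and $\rho^2/n$ exceed a fixed positive power of $n$. For small $\eta$ and large $c_2$, condition \eqref{eq:lam} and the hypotheses of Lemma~\ref{lem:red} therefore hold. \qed

\section{Proofs of results in Section~\ref{sec:low}}

The term $\sqrt n$ in both theorems comes from Theorem~4.2 of KPV. That theorem gives a lower bound $c\sqrt n$ for two treatments and no trend, provided their Lipschitz condition holds and $\D$ contains a line segment with different values of $\T$ at its endpoints. By Remark~\ref{rem}, the segment joining $F_0$ to a small translate of $F_0$ qualifies. The case $K>2$ follows by making treatments $2,\dots,K$ identical.

\subsection{Proof of Theorem~\ref{thm:low}}

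Let $p=\lceil\log n\rceil$ and $h_0=c_3(V/(n\log n))^{1/3}$, where $c_3$ is a small constant.

\emph{Step 1: Two outcome distributions.} Let $Z$ have density $f_0$. For $h\le h_0$ and $\theta\in\R$, let $F_\pm$ be the cdf of
\begin{equation}\label{eq:rip}
Z\pm\tfrac h2\cos(Z/h-\theta).
\end{equation}
These transformations have derivatives in $[1/2,3/2]$. Hence $F_0,F_\pm\in\D_{r,s}$ for fixed $r$ and $s$, and the quantiles of $F_\pm$ are the transformed quantiles of $F_0$. Let $\Phi$ be the characteristic function of the cdf $W\circ F_0$. Taking $\theta=\arg\Phi(1/h)$ gives
\[
\T(F_\pm)=\T(F_0)\pm\Delta,\qquad\Delta=\tfrac h2|\Phi(1/h)| .
\]

The compactly supported function $W\circ F_0-F_0$ is smooth except at the points $z_l=q_{\alpha_l}(F_0)$. Near $z_l$, it is a smooth function plus $(z-z_l)_+^{\gamma-1}$ times a smooth function, whose value at $z_l$ is $a_l=W_l(\alpha_l)f_0(z_l)^{\gamma-1}\ne0$. For smooth compactly supported $\varphi$, as $\omega\to\infty$,
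\[
\int_0^\infty z^{\gamma-1}\varphi(z)e^{i\omega z}dz=\Gamma(\gamma)e^{i\pi\gamma/2}\varphi(0)\,\omega^{-\gamma}+o(\omega^{-\gamma})
\]
(cf.~\citealp{erd}, Section~2.8). Furthermore, $\Phi(\omega)-\mathcal Ff_0(\omega)=-i\omega\,\mathcal F(W\circ F_0-F_0)(\omega)$, and $\mathcal Ff_0$ decays rapidly. A partition of unity therefore gives
\[
|\Phi(\omega)|=\Gamma(\gamma)\,\omega^{1-\gamma}\Big(\Big|\sum_la_le^{i\omega z_l}\Big|+o(1)\Big).
\]
The mean square of the sum over $\omega\in[1/h_0,2/h_0]$ tends to $\sum_la_l^2>0$. So we can fix $h\in[h_0/2,h_0]$ with $\Delta\gtrsim h_0^\gamma$.

\emph{Step 2: A random trend.} Let $\psi$ be a Schwartz probability density with $\mathcal F\psi$ supported in $[-1/8,1/8]$, for instance a multiple of $\chi(\cdot/16)^2$. Bernstein's inequality gives $\|\psi^{(k)}\|_1\le8^{-k}$.

Put $m=\lfloor c_*^2/(Kph_0^2)\rfloor$. For large $n$ we have $2p^9\le m\le n$, because $1\le V\le n^{1-\eps}$. Cover the subjects by $L=\lceil n/m\rceil\lesssim nh_0^2\log n$ blocks of length $m$, adding fictitious subjects to the last one. On block $l$ set $\nu_t=h\zeta_l$, where the $\zeta_l$ are i.i.d.\ with density $\psi$.

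The expected variation of this trend is at most $2hL\,\E|\zeta_1|\lesssim c_3^3V$. Moreover, $\P(\max_t|\nu_t|>1)\to0$, since $\psi$ has all moments and $h\le n^{-\eps/3}$. Let $E_0$ be the event that the trend is bounded by $1$ and has variation at most $V$. For small $c_3$ and large $n$, $\P(E_0)\ge0.9$.

\emph{Step 3: Indistinguishability.} Let the $Z_{i,t}$ be i.i.d.\ with density $f_0$, independent of the $\zeta_l$. Under $\P_\pm$, obtain $X_{1,t}$ from $Z_{1,t}$ by \eqref{eq:rip}, and let $X_{i,t}=Z_{i,t}$ for $i\ge2$. On block $l$, with $U_{i,t}=Z_{i,t}+h\zeta_l$,
\[
Y_{1,t}=U_{1,t}\pm\tfrac h2\cos(U_{1,t}/h-\zeta_l-\theta),\qquad Y_{i,t}=U_{i,t}\quad(i\ge2).
\]
The potential outcomes of the block are thus a function of $(U,\zeta_l\bmod2\pi)$. Changing the sign amounts to adding $\pi$ to the second argument, which preserves the product law in Lemma~\ref{lem:phase}.

By that lemma with $M=Km$, the two laws of a block are within distance $4^{1-p}$. Blocks are independent. So the two laws of all potential outcomes, and hence of the assignments of any policy, are within distance $4^{1-p}L\to0$.

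Let $E$ be the event that treatment $1$ is assigned at most $n/2$ times. For large $n$,
\[
\P_+(E\cap E_0)+\P_-(E^c\cap E_0)\ge1/2 .
\]
The regret is at least $n\Delta/2$ on $E$ under $\P_+$, and on $E^c$ under $\P_-$. Conditioning on the trend, we find a sign and a deterministic trend in $E_0$ with expected regret at least $n\Delta/8\gtrsim nh_0^\gamma$.

\emph{Step 4: Monotone trends.} Take instead $h_0=c_3(V/(n\log^2n))^{1/3}$, and let $\psi$ be the density of a sum of $p+2$ independent uniform variables on $[0,16]$. Then $\psi\in C^p$. Differentiating $k$ of the convolution factors once each gives $\|\psi^{(k)}\|_1\le8^{-k}$ for $k\le p$. On block $l$ set
\[
\nu_t=h\zeta_l+16(p+2)h(l-1).
\]
This trend is nonnegative and nondecreasing. It is at most $16(p+2)hL\lesssim c_3^3V$, hence at most $V$ for small $c_3$. The added constants are deterministic and do not affect total variation distances, so Steps 1 and 3 apply unchanged. \qed

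\subsection{Proof of Theorem~\ref{thm:smooth}}

By \eqref{eq:L}, $\T$ is scale equivariant, and it is weakly continuous on the cdfs supported in any fixed compact interval. Suppose that $\T(F*Q)=\T(F)+\T(Q)$ for all compactly supported $F$ and $Q$. Then $\T(F)$ equals the value of $\T$ at the law of the mean of $k$ independent draws from $F$. Letting $k\to\infty$ gives $\T=\mu$. Two-point distributions then show that $W$ is the identity, which is excluded.

After rescaling, there are therefore $F$ and $Q$ on $[-1/8,1/8]$ with $\T(F)\ne\T(F*Q)-\T(Q)$. Let $G$ be the point mass at the midpoint of these two numbers. Then $\T(F)-\T(G)$ and $\T(F*Q)-\T(G*Q)$ are nonzero and have opposite signs. By weak continuity, this persists when $F$, $G$ and $Q$ are replaced by nearby laws on $[-1/2,1/2]$ whose densities are bounded above and away from zero there. The four cdfs $F$, $G$, $F*Q$ and $G*Q$ then lie in $\D_{r,s}$ for small $r$ and large $s$.

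Compare two problems. In the first, the treatments have cdfs $(F,G,\dots,G)$, the first $\lfloor V\rfloor$ values of the trend are i.i.d.\ from $Q$, and the trend is constant afterwards. Its variation is at most $V$. In the second, the cdfs are $(F*Q,G*Q,\dots,G*Q)$ and there is no trend.

For any policy, the first $\lfloor V\rfloor$ assignments and outcomes have the same joint law in both problems. Every assignment is suboptimal by a fixed positive amount in one of them. The two expected regrets thus sum to at least $c\lfloor V\rfloor$, and conditioning on the trend completes the proof. \qed

\end{document}
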